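# Sharp Iteration and Batch-Size Complexity of Communication-Compressed AMSGrad for Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training with adaptive gradient methods is often limited by the traffic between the workers and the server. CD-Adam (Wang, Lin and Chen, 2022) compresses this traffic in both directions. For a compressor with contraction parameter $\delta$, its guarantee assumes bounded gradients and asks for order $\delta^{-8}\epsilon^{-2}$ iterations, with mini-batches of the same order. We determine how both quantities depend on $\delta$ and $\epsilon$, for the unchanged algorithm and without bounded gradients. An arbitrary contractive compressor needs order $\delta^{-2}\epsilon^{-1}$ iterations and batches of order $\delta^{-4}\epsilon^{-1}$. For a class containing top-$k$, rand-$k$ and scaled sign, both become $\delta^{-1}\epsilon^{-1}$. If the mean of the compressor is linear, one sample per iteration suffices and the method has linear speedup in the number of workers. We prove matching lower bounds in all three cases, valid for every choice of the hyperparameters.

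## 1 Introduction

Large models are usually trained on many workers, and exchanging gradients can cost more than computing them. Compressing the messages reduces this cost, but the compression error has to be corrected. This is delicate for adaptive methods such as AMSGrad (Reddi et al., 2018), because the error enters the preconditioner as well as the search direction.

Wang et al. (2022) addressed the problem with CD-Adam. The method applies the Markov compression of Richtárik et al. (2021) on both links and then takes an AMSGrad step on every worker. Their main theorem leaves two questions open. Is its dependence on the accuracy and on the compressor necessary? Does the batch size really have to grow as the target accuracy shrinks?

We answer both. In the table, $\epsilon$ is the target squared gradient norm, $L$ the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the noise variance and $n$ the number of workers. The table omits a start-up term and a factor due to the AMSGrad stabilizer $\nu$. Both are explicit in Section 6.

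| Compressor | Iterations $T$ | Batch size $\tau$ |
|---|---|---|
| Contractive, bounded gradients (Wang et al.) | $O(\sqrt d\,\delta^{-8}\epsilon^{-2})$ | $O(\sigma^2\delta^{-8}\epsilon^{-2})$ |
| (C) Contractive | $\Theta\big(\frac{L\Delta}{\delta^2\epsilon}\big)$ | $\Theta\big(\frac{\sigma^2}{\delta^4\epsilon}\big)$ |
| (P) Best projection | $\Theta\big(\frac{L\Delta}{\delta\epsilon}\big)$ | $\Theta\big(\frac{\sigma^2}{\delta\epsilon}\big)$ |
| (U) Linear mean | $\Theta\big(\frac{L\Delta}{\delta\epsilon}(1+\frac{\sigma^2}{n\tau\epsilon})\big)$ | any $\tau\ge1$ |

Our contributions are the following.

- We reduce both the iteration count and the batch size from $O(\epsilon^{-2})$ to $O(\epsilon^{-1})$ for every contractive compressor. The bounds assume neither bounded gradients nor similar workers, and they have no explicit dependence on the dimension.
- We remove the batch-size condition for compressors with a linear mean. These include rand-$k$ and the randomly rotated versions of top-$k$ and scaled sign.
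- We prove a matching lower bound for every $\Theta$ entry. In the first two cases, no amount of momentum, extra iterations or extra workers can make up for a batch that is too small.

## 2 Related Work

**Markov compression:** EF21 (Richtárik et al., 2021) needs $O(\delta^{-1}\epsilon^{-1})$ iterations with exact gradients and uplink compression. Its two-way version EF21-BC (Fatkhullin et al., 2025) pays the product of the two compression factors, which gives $O(\delta^{-2}\epsilon^{-1})$. The same product appears in Gruntkowska et al. (2025). EF21-BC with zero initial states is a special case of the algorithm studied here. We show that the product is unavoidable for general compressors, but disappears for the standard ones. Berg Thomsen et al. (2026) give tight analyses of uplink error feedback.

**Stochastic gradients and lower bounds:** Fatkhullin et al. (2023) show that an idealized form of stochastic EF21 needs batches of size $\Omega(\sigma^2/\epsilon)$. Our lower bounds concern the actual algorithm and determine the dependence on $\delta$. Fatkhullin et al. (2023) and Gao et al. (2024) avoid large batches on the uplink by changing the vector that is compressed. Huang et al. (2022) prove an $\Omega(L\Delta/(\delta\epsilon)+L\Delta\sigma^2/(n\epsilon^2))$ lower bound for zero-respecting methods. They match it up to logarithms under bounded heterogeneity, using several messages per step. Begunov and Tyurin (2026) design two-way methods for unbiased compressors that also send occasional full vectors.

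**Compressed adaptive methods:** Li et al. (2022) and Chen et al. (2022) combine Adam-type updates with classical error feedback, in one and two directions respectively. Like Wang et al. (2022), they rely on a bound on the stochastic gradients.

## 3 Problem Formulation

We consider
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where the $f_i$ may be nonconvex and unrelated to each other. At iteration $t$, worker $i$ computes $g_t^{(i)}$, the average of $\tau$ independent unbiased estimates of $\nabla f_i(x_t)$. We measure stationarity by
$$A_T=\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2 .$$
The norm $\|\cdot\|$ is Euclidean, a bar denotes an average over workers, and $\lesssim$ hides an absolute constant.

Messages pass through a compressor $\mathcal C$. Each call uses fresh, independent randomness.

**Assumption 1 (Contractive compressor).** For some $\pi\in[0,1)$ and all $r$, $\mathbb E\|\mathcal C(r)-r\|^2\le\pi\|r\|^2$. We write $\delta=1-\pi$.

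## 4 Existing Solutions and Drawbacks

**Uniform error bounds:** Wang et al. bound every step by a constant derived from the gradient bound. The compression error then enters the descent inequality to the first power, which leads to $\epsilon^{-2}$. We follow the EF21 analysis and charge the squared error to the squared step lengths. The same argument will also control the preconditioner.

**Composing two compressors:** The server tracks a sequence that already contains the workers' errors. Assumption 1 allows each link to amplify the increments of its input by $1/\delta$. Theorem 3 shows that both amplifications can occur together, so a better bound must use more than contraction.

**Bias from noise:** A nonlinear compressor can turn zero-mean noise into a persistent bias. Momentum applied after compression cannot average this bias away.

## 5 Proposed Method

We keep the algorithm and identify two properties of the compressor that address the last two drawbacks. Case (C) refers to Assumption 1 alone. Cases (P) and (U) each add one of the following conditions.

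**Best projection (P):** $\mathcal C(r)=P_rr$ for a possibly random orthogonal projection $P_r$, and
$$\mathbb E\|P_rz\|^2\le\mathbb E\|P_zz\|^2\qquad\text{for all }r,z.$$
Top-$k$, rand-$k$, scaled sign and truncated SVD all qualify (Appendix A). Under (P), the size of the transmitted part of a vector is a norm. In that norm, a link amplifies perturbations only by a constant.

**Linear mean (U):** $\mathbb E\,\mathcal C(r)=\delta r$ for all $r$. The error on each link is then a filtered martingale plus a drift, and momentum does average the martingale part.

**Algorithm overview:** Vector squares and maxima below are coordinatewise.

> **Algorithm 1: CD-Adam (Wang et al., 2022).**
> Input: $x_1$, $\alpha>0$, $\nu>0$, $\beta_1\in[0,1)$, $\beta_2\in[0,1]$. All other states start at zero. For $t=1,\dots,T$:
>
> 1. Worker $i$ sends $c_t^{(i)}=\mathcal C(g_t^{(i)}-\hat g_{t-1}^{(i)})$ and sets $\hat g_t^{(i)}=\hat g_{t-1}^{(i)}+c_t^{(i)}$.
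> 2. The server sets $\hat g_t=\hat g_{t-1}+\frac1n\sum_ic_t^{(i)}$ and broadcasts $c_t=\mathcal C(\hat g_t-\tilde g_{t-1})$. Every node sets $\tilde g_t=\tilde g_{t-1}+c_t$.
> 3. Each worker sets $m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t$, $\ v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$.
> 4. Each worker sets $x_{t+1}=x_t-H_tm_t$, where $H_t=\alpha\,\mathrm{diag}(\hat v_t+\nu)^{-1/2}$.

The choice $\beta_1=0$, $\beta_2=1$ gives EF21-BC.

## 6 Convergence Analysis

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$, where $L,\Delta>0$.

**Assumption 3 (Bounded variance).** Given the past, the errors $\xi_t^{(i)}=g_t^{(i)}-\nabla f_i(x_t)$ are centered and independent across workers, with second moment at most $s^2=\sigma^2/\tau$.

Because the states start at zero, the bounds involve $\zeta^2=\frac1n\sum_i\|\nabla f_i(x_1)\|^2$. This quantity concerns only the initial point. Put $B=1/(1-\beta_1)$, and define $M$, $D$ and $\chi$ as follows.

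| Case | $M$ | $D$ | $\chi$ |
|---|---|---|---|
| (C) | $\delta^{-2}+B$ | $L\Delta+\pi\zeta^2/\delta$ | $1/n+\pi/\delta^4$ |
| (P) | $\delta^{-1}+B$ | $L\Delta+\zeta^2$ | $1/\delta$ |
| (U) | $\delta^{-1}+B$ | $L\Delta+\zeta^2$ | $1/(n\delta M)$ |

**Theorem 1.** There is an absolute constant $c>0$ such that the following holds under Assumptions 1–3. Suppose that
$$\alpha=\frac{c\sqrt\nu}{LM},\qquad \chi Ts^2\le MD,\tag{1}$$
and let $\kappa^2=1+\big[D+(1-\beta_2)(MD+Ts^2/n)\big]/\nu$.

1. In all three cases, $(\mathbb E\sqrt{A_T})^2\lesssim\kappa MD/T$.
2. In cases (C) and (P), if $\mathcal C$ is deterministic and the conditional fourth moments of the $\xi_t^{(i)}$ are at most $3s^4$, then $\mathbb EA_T\lesssim\kappa MD/T$.
3. In all three cases, if $\|\hat v_T\|_\infty\le\Gamma^2$ almost surely, then $\mathbb EA_T\lesssim\sqrt{1+\Gamma^2/\nu}\;MD/T$.

**Remark 1.** Part 1 needs only finite variance. Parts 2 and 3 give the stronger criterion of Wang et al., since $\min_t\mathbb E\|\nabla f(x_t)\|^2\le\mathbb EA_T$. The moment condition in part 2 holds when single samples have fourth central moment at most $\sigma^4$. A bound of the kind used in part 3 is also used in their proof. For top-$k$ and rand-$k$ it holds with $\Gamma=G_\infty$ whenever $\|g_t^{(i)}\|_\infty\le G_\infty$, because the states only copy and average gradient entries. For EF21-BC it holds with $\Gamma=0$.

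**Corollary 2.** Let $\epsilon\le L\Delta$ and $\kappa_0^2=1+(D+\sigma^2/n)/\nu$. With $\alpha$ as in (1), each of the following settings achieves $(\mathbb E\sqrt{A_T})^2\le\epsilon$.

(a) In cases (C) and (P), take any $\beta_1$ and $1-\beta_2\le1/M$. It suffices to use
$$T=O(\kappa_0MD/\epsilon),\qquad \tau=O(1+\kappa_0\chi\sigma^2/\epsilon).$$
For arbitrary $\beta_2$, the same holds with $\sqrt M\kappa_0$ in place of $\kappa_0$.

(b) In case (U), take any $\tau\ge1$, $\ B=1+\sqrt{Ts^2/(n\delta D)}$ and $1-\beta_2\le1/T$. It suffices to use
$$T=O\Big(\frac{\kappa_0D}{\delta\epsilon}+\frac{\kappa_0^2D\sigma^2}{n\tau\delta\epsilon^2}\Big).$$

**Remark 2.** For top-$k$ and fixed $\beta_1$, part (a) gives two-way compression the same order of iterations as uplink-only EF21. This improves the EF21-BC bound by a factor $1/\delta$. For randomly rotated scaled sign we have $\delta\ge0.63$ in every dimension. Part (b) then gives the dependence of uncompressed parallel SGD on $n$ and $\epsilon$, using one sample per worker and messages of $d$ bits plus one scalar.

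**Remark 3.** Part (a) also yields linear speedup for any contractive compressor, if the residual is compressed repeatedly as in Huang et al. (2022). Let $\Lambda=2+n+\zeta^2/(L\Delta)$. Compressing the successive residuals $\lceil\delta^{-1}\log\Lambda\rceil$ times gives a compressor with constant $\pi'\le1/\Lambda$. For fixed $\beta_1$ it has $M=O(1)$, $D\le3L\Delta$ and $\chi\le17/n$. Each worker therefore needs $O(\kappa_0L\Delta\log\Lambda/(\delta\epsilon))$ messages and $O(\kappa_0L\Delta/\epsilon+\kappa_0^2L\Delta\sigma^2/(n\epsilon^2))$ samples, for any $\beta_2$.

We now turn to the lower bounds.

**Theorem 3.** There is an absolute constant $c'>0$ with the following property. Let $1/\delta\ge8$ be an integer, and let $h>0$ satisfy $h^2\le c'L\Delta$. Fix any $n,T,\tau,\alpha,\nu,\beta_1,\beta_2$. Under each condition below, there is an instance that satisfies Assumptions 1–3, has $\zeta\le23h$ and uses a compressor of the stated kind, such that
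$$\mathbb P\big(\|\nabla f(x_t)\|\ge h\ \text{ for all }t\le T\big)\ge\tfrac12 .$$

- (a) $\tau\le c'\sigma^2/(\delta^4h^2)$, with a deterministic contractive compressor.
- (b) $T\le c'L\Delta/(\delta^2h^2)$ and $n$ even, with a deterministic contractive compressor and no noise.
- (c) $\tau\le c'\sigma^2/(\delta h^2)$, with top-$k$.
- (d) $T\le c'\frac{L\Delta}{\delta h^2}\big(1+\frac{\sigma^2}{n\tau h^2}\big)$, with rand-$k$.

**Remark 4.** Taking $h^2=5\epsilon$ rules out both $(\mathbb E\sqrt{A_T})^2\le\epsilon$ and $\min_t\mathbb E\|\nabla f(x_t)\|^2\le\epsilon$. These instances have $D\lesssim L\Delta$ once $\epsilon\le\delta L\Delta$, and rand-$k$ satisfies both (P) and (U). Corollary 2, with a fixed $\beta_1$ in part (a), is therefore sharp over each class up to the factors of $\kappa_0$. For fixed $\nu$ these factors are bounded independently of $\epsilon$, $\delta$ and $n$. They are absolute constants when $\nu\ge L\Delta+\sigma^2/n$.

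**Remark 5.** Theorem 3 is a worst-case statement about Algorithm 1 with independent sampling. The instance, including its dimension, may depend on $T$ and on the hyperparameters. The theorem does not constrain methods that compress different vectors.

## 7 Conclusion

We have determined how the iteration count and the batch size of CD-Adam depend on the accuracy and on the compression parameter, for three classes of compressors. Large batches are necessary with top-$k$, and unnecessary when the compressor has a linear mean. We have not shown that the dependence on $\nu$ or on $\zeta$ is sharp. The single-sample result uses momentum parameters chosen according to the horizon.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- G. Begunov, A. Tyurin (2026). Scalable distributed stochastic optimization via bidirectional compression: beyond pessimistic limits. arXiv:2605.07795.
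- D. Berg Thomsen, A. Taylor, A. Dieuleveut (2026). A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- C. Chen, L. Shen, W. Liu, Z.-Q. Luo (2022). Efficient-Adam: communication-efficient distributed Adam. arXiv:2205.14473.
- I. Fatkhullin, I. Sokolov, E. Gorbunov, Z. Li, P. Richtárik (2025). EF21 with bells & whistles. *JMLR* 26.
- I. Fatkhullin, A. Tyurin, P. Richtárik (2023). Momentum provably improves error feedback! *NeurIPS*.
- Y. Gao, R. Islamov, S. Stich (2024). EControl: fast distributed optimization with compression and error control. *ICLR*.
- K. Gruntkowska, A. Gaponov, Z. Tovmasyan, P. Richtárik (2025). Error feedback for Muon and friends. arXiv:2510.00643.
- X. Huang, Y. Chen, W. Yin, K. Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.
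- X. Li, B. Karimi, P. Li (2022). On distributed adaptive optimization with gradient compression. arXiv:2205.05632.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik (2019). Distributed learning with compressed gradient differences. arXiv:1901.09269.
- S. Reddi, S. Kale, S. Kumar (2018). On the convergence of Adam and beyond. *ICLR*.
- P. Richtárik, I. Sokolov, I. Fatkhullin (2021). EF21: a new, simpler, theoretically better, and practically faster error feedback. arXiv:2106.05203.
- S. Vargaftik et al. (2021). DRIVE: one-bit distributed mean estimation. *NeurIPS*.
- Y. Wang, L. Lin, J. Chen (2022). Communication-compressed adaptive gradient method for distributed nonconvex optimization. *AISTATS*. arXiv:2111.00705.
- R. Ward, X. Wu, L. Bottou (2019). AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *ICML*.

## A Compression Schemes

**Top-$k$, scaled sign and truncated SVD:** Each of these projects $r$ onto the subspace in a fixed family that captures most of $\|r\|$, so (P) holds. The families are the $k$-dimensional coordinate subspaces ($\delta=k/d$), the lines through $\{\pm1\}^d$ ($\delta=1/d$, with $\mathrm{sign}(0)=1$), and the spaces of matrices whose columns lie in a given low-dimensional subspace.

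**Rand-$k$:** The projection is independent of the input and has mean $(k/d)I$. Both (P) and (U) hold with $\delta=k/d$.

**Rescaled unbiased compressors:** Suppose $\mathbb E\mathcal Q(r)=r$ and $\mathbb E\|\mathcal Q(r)\|^2\le\|r\|^2/\delta$. Expanding the square shows that $\delta\mathcal Q$ satisfies Assumption 1 and (U).

**Randomly rotated compressors:** Let $\mathcal C_0$ be top-$k$ or scaled sign, and set $\mathcal C(r)=U^\top\mathcal C_0(Ur)$. Here $U$ is a Haar orthogonal matrix generated from a shared seed. Vargaftik et al. (2021) use this construction for the sign compressor.

The map $r\mapsto\mathbb E\mathcal C(r)$ is positively homogeneous and commutes with orthogonal maps, so it equals $\delta r$ for some scalar $\delta$. Since $\mathcal C_0$ is a projection, $\delta=\mathbb E\|\mathcal C_0(\theta)\|^2$ for $\theta$ uniform on the unit sphere, and $\mathbb E\|\mathcal C(r)-r\|^2=(1-\delta)\|r\|^2$. Thus (U) holds. For scaled sign and a standard Gaussian vector $G$,
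$$\delta=\frac{\mathbb E\|G\|_1^2}{d\,\mathbb E\|G\|^2}\ge(\mathbb E|G_1|)^2\ge0.63 .$$

## B Main Theorem for Algorithm 1

For a random sequence $a=(a_t)_{t\le T}$ and $q\in[0,1)$, write
$$\|a\|_T^2=\sum_{t=1}^T\mathbb E\|a_t\|^2,\qquad(\Phi_qa)_t=\sum_{j\le t}q^{t-j}a_j .$$
Define
$$u_t=\nabla f(x_t)-\tilde g_t,\qquad b_t=\nabla f(x_t)-m_t,\qquad X^2=\sum_{t=1}^T\mathbb E\|x_{t+1}-x_t\|^2 .$$
All second moments are finite, by induction on $t$. This uses $\mathbb E\|\mathcal C(r)\|^2\le4\|r\|^2$, the boundedness of $H_t$ and the Lipschitz continuity of the gradients.

We need four lemmas, which are proved in Appendix C.

**Lemma B.1.** The filters $\Phi_q$ commute, and $\|\Phi_qa\|_T\le\|a\|_T/(1-q)$. If $\mathbb E\langle a_j,a_l\rangle=0$ for all $j\ne l$, then $\|\Phi_qa\|_T^2\le\|a\|_T^2/(1-q)$.

**Lemma B.2.** In cases (P) and (U), there is a norm $\|\cdot\|_{\mathcal C}$ such that, for all $w$ and $z$,
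$$\delta\|z\|^2\le\|z\|_{\mathcal C}^2\le\|z\|^2,\qquad\mathbb E\|\mathcal C(z)\|^2\le\|z\|_{\mathcal C}^2,$$
$$\mathbb E\|w-\mathcal C(w+z)\|^2\le\|w\|^2-\tfrac14\|w\|_{\mathcal C}^2+3\|z\|_{\mathcal C}^2.\tag{2}$$
In case (U), one may take $\|z\|_{\mathcal C}^2=\delta\|z\|^2$.

**Lemma B.3.** In cases (P) and (U), write $S(a)=\sum_{t\le T}\mathbb E\|a_t\|_{\mathcal C}^2$. Let $y_0=0$, $\ r_t=p_t+z_t-y_{t-1}$ and $y_t=y_{t-1}+\mathcal C(r_t)$. Assume that $p_t$ and $z_t$ are square integrable and determined before the $t$-th call. Then
$$S(r)+S(p-y)\lesssim\mathbb E\|p_1\|^2+\frac1\delta\sum_{t=2}^T\mathbb E\|p_t-p_{t-1}\|^2+S(z).$$

The coefficient of $S(z)$ is an absolute constant. This is why the two links can be composed without a second factor of $1/\delta$.

**Lemma B.4.** There is an absolute constant $C_0\ge1$ such that, in each case and for any step size,
$$\|b\|_T^2\le C_0\big(M^2L^2X^2+MD+\chi Ts^2\big),$$
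$$\|u\|_T^2\le C_0\big(M^2L^2X^2+MD+(\chi+1/n)Ts^2\big).$$
Suppose in addition that $\mathcal C$ is deterministic, in case (C) or (P). Then, on every sample path,
$$\sum_t\|b_t\|^2,\ \ \sum_t\|u_t\|^2\ \le\ C_0\Big(M^2L^2\sum_t\|x_{t+1}-x_t\|^2+Y\Big).$$
Here $Y=MD+\pi N_1/\delta^4+N_2$ in case (C) and $Y=MD+N_1/\delta$ in case (P), where
$$N_1=\frac1n\sum_{t,i}\|\xi_t^{(i)}\|^2,\qquad N_2=\sum_t\|\bar\xi_t\|^2 .$$

**Proof of Theorem 1.** Take $c=1/(2\sqrt{C_0})$ and put $\eta=\alpha/\sqrt\nu=c/(LM)$. Then $H_t\preceq\eta I$ and $\eta L\le1/2$. With $\|z\|_H^2=z^\top Hz$, we have
$$-2\langle\nabla f(x_t),H_tm_t\rangle=\|b_t\|_{H_t}^2-\|\nabla f(x_t)\|_{H_t}^2-\|m_t\|_{H_t}^2$$
and $\|m_t\|_{H_t}^2\ge\|x_{t+1}-x_t\|^2/\eta$. Smoothness now gives a preconditioned form of the descent inequality used for EF21:
$$f(x_{t+1})+\frac12\|\nabla f(x_t)\|_{H_t}^2+\frac{\|x_{t+1}-x_t\|^2}{4\eta}\le f(x_t)+\frac\eta2\|b_t\|^2 .$$
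Let $Z=\Delta+\frac\eta2\sum_{t\le T}\|b_t\|^2$. Sum the inequality and use $\|\nabla f\|^2\le2L(f-\inf f)$. On every sample path,
$$\sum_t\|\nabla f(x_t)\|_{H_t}^2\le2Z,\qquad\sum_t\|x_{t+1}-x_t\|^2\le4\eta Z,\qquad\max_t\|\nabla f(x_t)\|^2\le2LZ.\tag{3}$$

By Lemma B.4, (1) and (3),
$$\mathbb EZ\le\Delta+2C_0\eta^2M^2L^2\,\mathbb EZ+C_0\eta MD=\Delta+\tfrac12\mathbb EZ+C_0\eta MD.$$
Since $\Delta\le D/L=\eta MD/c$, it follows that
$$\mathbb EZ\lesssim\eta MD,\qquad M^2L^2X^2\lesssim MD,\qquad\|u\|_T^2\lesssim MD+Ts^2/n.\tag{4}$$

Next we bound the preconditioner. Let $V=\|\hat v_T\|_\infty$. Unrolling $v_t$ and using $\|\tilde g_t\|^2\le2\|\nabla f(x_t)\|^2+2\|u_t\|^2$ gives
$$V\le4LZ+2(1-\beta_2)\sum_t\|u_t\|^2.\tag{5}$$
By (4), $1+\mathbb EV/\nu\lesssim\kappa^2$. Also $H_t\succeq\eta(1+V/\nu)^{-1/2}I$, so (3) yields
$$A_T\le\frac{2Z}{\eta T}\sqrt{1+V/\nu}.\tag{6}$$

Part 3 follows from (4) and (6). For part 1, we separate the two random factors by the Cauchy–Schwarz inequality, in the manner of Ward et al. (2019), and then apply Jensen's inequality:
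$$(\mathbb E\sqrt{A_T})^2\le\frac{2\,\mathbb EZ}{\eta T}\sqrt{1+\mathbb EV/\nu}\lesssim\frac{\kappa MD}T .$$

For part 2, repeat the derivation of (4) with the pathwise bounds of Lemma B.4. This gives $Z\lesssim\eta Y$ and $\sum_t\|u_t\|^2\lesssim Y$. By (5), $V\lesssim(1/M+1-\beta_2)Y$.

Expanding the fourth power of a sum of independent centered vectors gives
$$\mathbb E\|\bar\xi_t\|^4\le\frac{3ns^4+3n(n-1)s^4}{n^4}=\frac{3s^4}{n^2}.$$
Minkowski's inequality then gives $\mathbb EN_1^2\le3(Ts^2)^2$ and $\mathbb EN_2^2\le3(Ts^2/n)^2$. Hence $\mathbb EY^2\lesssim(MD)^2$ by (1). Applying Cauchy–Schwarz to (6),
$$\mathbb EA_T\lesssim\frac1T\sqrt{\mathbb EY^2}\,\sqrt{1+\mathbb EV/\nu}\lesssim\frac{\kappa MD}{T}.\qquad\blacksquare$$

**Proof of Corollary 2.** For (a), take $\tau=\max\{1,\lceil\chi T\sigma^2/(MD)\rceil\}$, so that (1) holds. Since $\chi\ge1/n$, we have $\kappa^2\le1+(1+2(1-\beta_2)M)D/\nu$. Theorem 1 gives both claims.

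For (b), the choice of $B$ gives $M^2\ge Ts^2/(n\delta D)$, which is the inequality in (1). Moreover,
$$\frac{MD}T\le\frac{2D}{\delta T}+\sqrt{\frac{Ds^2}{n\delta T}} .$$
For $T\ge1/\delta$, the right side is $O(D+s^2/n)$. Hence $\kappa\lesssim\kappa_0$, and Theorem 1 gives the claim. $\blacksquare$

## C Supporting Lemmas for Algorithm 1

**Proof of Lemma B.1.** Each filter is a power series in the delay operator, whose norm is at most one. This gives the first two claims. Under orthogonality, $\mathbb E\|(\Phi_qa)_t\|^2=\sum_{j\le t}q^{2(t-j)}\mathbb E\|a_j\|^2$. Summing over $t$ gives the third. $\blacksquare$

**Proof of Lemma B.2.** In case (P), define
$$\|z\|_{\mathcal C}=(\mathbb E\|P_zz\|^2)^{1/2}=\sup_r(\mathbb E\|P_rz\|^2)^{1/2}.$$
This is a supremum of seminorms. By Pythagoras and Assumption 1, its square lies between $\delta\|z\|^2$ and $\|z\|^2$, so it is a norm.

Let $r=w+z$ and $P=P_r$. The vectors $(I-P)w$ and $Pz$ are orthogonal, and $\|Pw\|^2\ge\frac12\|Pr\|^2-\|Pz\|^2$. Therefore
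$$\|w-Pr\|^2=\|w\|^2-\|Pw\|^2+\|Pz\|^2\le\|w\|^2-\tfrac12\|Pr\|^2+2\|Pz\|^2 .$$
Take expectations and use $\|r\|_{\mathcal C}^2\ge\frac12\|w\|_{\mathcal C}^2-\|z\|_{\mathcal C}^2$. This proves (2).

In case (U), expanding Assumption 1 gives $\mathbb E\|\mathcal C(r)\|^2\le\delta\|r\|^2$. As in the shift recursion of Mishchenko et al. (2019),
$$\mathbb E\|w-\mathcal C(w+z)\|^2\le\|w\|^2-2\delta\langle w,w+z\rangle+\delta\|w+z\|^2=(1-\delta)\|w\|^2+\delta\|z\|^2.\qquad\blacksquare$$

**Proof of Lemma B.3.** Put $w_t=p_t-y_{t-1}$ and $o_t=p_t-y_t=w_t-\mathcal C(r_t)$. Then $w_1=p_1$. For $t\ge2$ we have $o_{t-1}=w_t-(p_t-p_{t-1})$, so
$$\|w_t\|^2\le\|o_{t-1}\|^2+2\|w_t\|\,\|p_t-p_{t-1}\|\le\|o_{t-1}\|^2+\tfrac18\|w_t\|_{\mathcal C}^2+\tfrac8\delta\|p_t-p_{t-1}\|^2 .$$
Insert this into (2) and sum over $t$. The terms $\mathbb E\|o_t\|^2$ telescope, leaving
$$\tfrac18S(w)\le\mathbb E\|p_1\|^2+\frac8\delta\sum_{t\ge2}\mathbb E\|p_t-p_{t-1}\|^2+3S(z).$$
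Finally, $S(r)\le2S(w)+2S(z)$, and Lemma B.2 gives $S(o)\le2S(w)+2S(r)$. $\blacksquare$

**Proof of Lemma B.4.** Let $a_1=\nabla f(x_1)$, and let $a_t=\nabla f(x_t)-\nabla f(x_{t-1})$ for $t\ge2$. Apply Lemma B.1 separately to the first term of $a$ and to the rest:
$$\|\Phi_qa\|_T^2\lesssim\frac{\|\nabla f(x_1)\|^2}{1-q}+\frac{L^2X^2}{(1-q)^2}.\tag{7}$$
Note that $\|\nabla f(x_1)\|^2\le\min\{2L\Delta,\zeta^2\}$.

The momentum recursion reads $b_t=\beta_1(b_{t-1}+a_t)+(1-\beta_1)u_t$, with $b_0=0$. Writing $\Psi=(1-\beta_1)\Phi_{\beta_1}$, we obtain
$$\|b\|_T^2\lesssim BL\Delta+B^2L^2X^2+\|\Psi u\|_T^2,\qquad\|\Psi u\|_T\le\|u\|_T.\tag{8}$$
It remains to bound $u$, and in case (U) also $\Psi u$.

*Case (C).* Let $\rho=\sqrt\pi$, so that $1-\rho\ge\delta/2$. Let $e_t^{(i)}=g_t^{(i)}-\hat g_t^{(i)}$, with $g_0^{(i)}=0$, and define
$$\varepsilon_t^2=\frac1n\sum_i\mathbb E\|e_t^{(i)}\|^2,\qquad q_t^2=\frac1n\sum_i\mathbb E\|g_t^{(i)}-g_{t-1}^{(i)}\|^2 .$$
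Assumption 1 and Minkowski's inequality give $\varepsilon_t\le\rho(\varepsilon_{t-1}+q_t)$. Split $q$ into the initial gradient, the later gradient increments and the noise increments. Lemma B.1 gives
$$\|\varepsilon\|_T\le\rho\|\Phi_\rho q\|_T\le R:=\rho\Big(\zeta\sqrt{2/\delta}+\frac2\delta\big(LX+2\sqrt{\mathbb EN_1}\big)\Big).$$
The server residual $e_t'=\hat g_t-\tilde g_t$ obeys the same recursion. Its input $\hat g_t=\bar g_t-\bar e_t$ has increments of $L^2$ norm at most $q_t+\varepsilon_t+\varepsilon_{t-1}$. Hence $\|e'\|_T\le R+4R/\delta$. Since $u=\bar e+e'-\bar\xi$,
$$\|u\|_T^2\lesssim\frac{\pi\zeta^2}{\delta^3}+\frac{L^2X^2}{\delta^4}+\frac{\pi\,\mathbb EN_1}{\delta^4}+\mathbb EN_2 .$$
Assumption 3 gives $\mathbb EN_1\le Ts^2$ and $\mathbb EN_2\le Ts^2/n$, which completes this case.

*Case (P).* Let $u_t^{(i)}=\nabla f_i(x_t)-\hat g_t^{(i)}$. Apply Lemma B.3 to each worker, with $p_t=\nabla f_i(x_t)$ and $z_t=\xi_t^{(i)}$. By convexity of the squared norm,
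$$S(\bar u)\le\frac1n\sum_iS(u^{(i)})\lesssim\zeta^2+L^2X^2/\delta+\mathbb EN_1 .$$
Apply the lemma again to the server, with $p_t=\nabla f(x_t)$ and $z_t=-\bar u_t$. It gives the same bound for $S(u)$, up to a constant. Since $\|u\|_T^2\le S(u)/\delta$, this case is complete.

In cases (C) and (P), the law of the noise was used only to bound $\mathbb EN_1$ and $\mathbb EN_2$. If $\mathcal C$ is deterministic, all the other steps apply to any fixed realization of the noise. This proves the pathwise statement.

*Case (U).* Put $Q=\zeta^2/\delta+L^2X^2/\delta^2$ and $Q'=Q+Ts^2/n$. Keep $u_t^{(i)}$ as above, and let
$$w_t^{(i)}=\nabla f_i(x_t)-\hat g_{t-1}^{(i)},\qquad r_t^{(i)}=w_t^{(i)}+\xi_t^{(i)} .$$
Here $S(\cdot)=\delta\|\cdot\|_T^2$, so Lemma B.3 gives $\frac1n\sum_i\|r^{(i)}\|_T^2\lesssim Q+Ts^2$.

Given the past, the vectors $\omega_t^{(i)}=\mathcal C(r_t^{(i)})-\delta w_t^{(i)}$ are centered and independent across workers. Also $\mathbb E\|\omega_t^{(i)}\|^2\le\delta\,\mathbb E\|r_t^{(i)}\|^2$. Thus $\bar\omega$ is a martingale difference sequence with $\|\bar\omega\|_T^2\lesssim\delta Q'$. Averaging the identity $u_t^{(i)}=\pi w_t^{(i)}-\omega_t^{(i)}$ gives
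$$\bar u=\Phi_\pi(\pi a-\bar\omega).$$
By (7) and Lemma B.1, $\|\bar u\|_T^2\lesssim Q'$.

Let $r_t=\hat g_t-\tilde g_{t-1}$ be the server's input. Lemma B.3 with $z=-\bar u$ gives $\|r\|_T^2+\|u\|_T^2\lesssim Q'$, which is the claimed bound on $u$.

The sequence $\omega_t'=\mathcal C(r_t)-\delta r_t$ is also a martingale difference sequence, and $\|\omega'\|_T^2\lesssim\delta Q'$. The server recursion is $u_t=\pi(u_{t-1}+a_t)+\delta\bar u_t-\omega_t'$, so
$$u=\pi(I+\delta\Phi_\pi)\Phi_\pi a-\delta\Phi_\pi^2\bar\omega-\Phi_\pi\omega' .$$
Apply $\Psi$. The first term contributes $O(Q)$ to $\|\Psi u\|_T^2$, by (7). In the other two terms, commute the filters so that $\Psi$ acts first. By orthogonality, $\Psi$ multiplies the squared norm by at most $1/B$. The remaining filters multiply it by at most $\delta^{-2}$. Therefore
$$\|\Psi u\|_T^2\lesssim Q+\frac{Q'}{\delta B}.$$
Use this bound when $\delta B\ge1$, and use $\|\Psi u\|_T^2\lesssim Q'$ otherwise. Since $\delta M=1+\delta B$, in both situations $\|\Psi u\|_T^2\lesssim Q+Ts^2/(n\delta M)$. Substituting into (8) finishes the proof. $\blacksquare$

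## D Dependency on the Compression Constant

This appendix proves Theorem 3. Every instance starts at $x_1=0$. We call $r-\mathcal C(r)$ the *residual* of a call. On either link, the input at time $t$ is the previous residual plus the increment of the tracked vector.

### D.1 Part (a): batch size for contractive compressors

The workers will turn the noise into a common oscillation. The server will use that oscillation to withhold the true gradient.

**The instance.** Write vectors as $r=(a,w,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d_0}\times\mathbb R^{d_0}$. Let every $f_i$ be $ha+La^2/2$, whose gap is $h^2/(2L)\le\Delta$. Put
$$\lambda=\frac1{2\delta},\qquad s_0=2\delta^2h,\qquad b=\lambda s_0=\delta h .$$
Single samples carry $\mathcal N(0,\tau s_0^2I/d_0)$ noise in the $z$ block. This is admissible when $\tau\le\sigma^2/(4\delta^4h^2)$. The mini-batch noise of a worker is then $\xi_t\sim\mathcal N(0,s_0^2I/d_0)$.

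With $q=z+(1+1/\lambda)y$, define a candidate residual
$$R(r)=\begin{cases}(0,\,-3h/4,\,-\lambda z,\,\lambda z),&w=0,\\ (0,\,-b\,\mathrm{sign}\,w,\,-\lambda q,\,\lambda q),&w\ne0,\ a=0,\\ (a,\,-\tfrac h2\,\mathrm{sign}\,w,\,0,\,0),&w\ne0,\ a\ne0.\end{cases}$$
Call the candidate *accepted* if $\|R(r)\|^2\le\pi\|r\|^2$. Set $\mathcal C(r)=r-R(r)$ in that case, and $\mathcal C(r)=r$ otherwise. Assumption 1 holds by construction.

**The claim.** Let $b_1=3h/4$ and $b_t=b$ for $t\ge2$. We show by induction that, with probability at least $1/2$, the residuals for all $t\le T$ are
$$\text{workers: }\ \big(0,(-1)^tb_t,-\lambda\xi_t,\lambda\xi_t\big),\qquad\text{server: }\ \big(h,(-1)^th/2,0,0\big).$$
While this holds, the first coordinate of $\hat g_t$ is $h$ and that of $\tilde g_t$ is zero. The first coordinate of the iterate therefore stays at zero, and $\|\nabla f(x_t)\|=h$.

**The workers.** As $d_0\to\infty$, we have $\|\xi_t\|^2\to s_0^2$ and $\langle\xi_t,\xi_{t-1}\rangle\to0$ in probability.

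At $t=1$ the input is $(h,0,\xi_1,0)$, and the candidate is the claimed residual. Its squared norm tends to $(9/16+2\delta^2)h^2<\pi h^2$.

For $t\ge2$ the input is
$$\big(0,\ (-1)^{t-1}b_{t-1},\ \xi_t-(1+\lambda)\xi_{t-1},\ \lambda\xi_{t-1}\big).$$
Thus $q=\xi_t$, and the candidate is again the claimed residual. Its squared norm tends to $3b^2$. The squared norm of the input tends to
$$b_{t-1}^2+(2\lambda^2+2\lambda+2)s_0^2\ge(3+4\delta)b^2 .$$
Since $(1-\delta)(3+4\delta)>3$, all $nT$ acceptance inequalities hold with probability at least $1/2$ for large $d_0$.

**The server.** The second coordinate of $\hat g_t$ is $(-1)^{t-1}b_t$. At $t=1$ the first two coordinates of the input are $(h,3h/4)$. For $t\ge2$ they are $h$ and $(-1)^{t-1}(h/2+b_t+b_{t-1})$.

In both cases the candidate is the claimed residual, with squared norm $5h^2/4$. The input has squared norm at least $(5/4+2\delta)h^2$. Since $(1-\delta)(5/4+2\delta)\ge5/4$, the candidate is accepted. $\blacksquare$

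### D.2 Part (b): iterations for contractive compressors

Here the oscillation is fed by the motion of the iterate, and the server uses it to cap the speed.

**The losses.** Work in $\mathbb R^{d_0}\times\mathbb R\times\mathbb R$ with $d_0\ge h^2/\nu$. Let $e$ be the unit vector with equal positive entries in the first block, and let $a=\langle e,x\rangle$. Put $\ell=\Delta/(2h)$ and define $F$ by
$$F'(a)=\min\{0,\,-h+\tfrac L2(a-\ell)_+\}.$$
Let $f_i=F(a)\pm(15ha+La^2/4)$, with each sign used by half of the workers. Then each $f_i$ is $L$-smooth, $f=F(a)$ has gap $h\ell+h^2/L\le\Delta$, and $\zeta\le16h$.

We first prescribe a run and then realize it by a compressor. Until the last step, the final coordinate is zero. We write a vector as a pair consisting of its $e$-component and its middle coordinate.

**The trajectory.** Put $\eta=\alpha/\sqrt\nu$, $\ \theta=1536\,\delta^2h/L$ and $\mu=\theta/\eta$. Let $\mu_0=0$ and, for $t\ge1$,
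$$\mu_t=\min\{\beta_1\mu_{t-1}+(1-\beta_1)h,\ \mu\}=\min\{h(1-\beta_1^t),\ \mu\}.$$
This sequence is nondecreasing and concave. Define $p_t$ by $\mu_t=\beta_1\mu_{t-1}+(1-\beta_1)(h-p_t)$. Then $0\le p_t\le h$, and $p_t>0$ implies $\mu_t=\mu$.

We prescribe the first block of $\tilde g_t$ to be $-(h-p_t)e$. The first block of $m_t$ is then $-\mu_te$. On this block the entries of $\hat v_t$ are equal and at most $\nu$. Hence the steps $\theta_t=a_{t+1}-a_t$ satisfy
$$\eta\mu_t/\sqrt2\le\theta_t\le\theta .$$
If $T\le L\Delta/(3072\,\delta^2h^2)$, then $a_t\le\ell$ and $\|\nabla f(x_t)\|=h$ for all $t\le T$.

We now choose residuals that produce this run. Each will have norm at most $\pi$ times the norm of its input.

**The workers.** Prescribe the residuals $(\pm b_t,(-1)^tb_t)$, where
$$b_1=8h,\qquad b_t=\pi(b_{t-1}+L\theta_{t-1}/4).$$
At $t=1$ the input has norm at least $14h\ge\sqrt2\,b_1/\pi$. For $t\ge2$ the input is $\big(\pm(b_{t-1}+L\theta_{t-1}/2),\,(-1)^{t-1}b_{t-1}\big)$. Its norm is at least
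$$(2b_{t-1}+L\theta_{t-1}/2)/\sqrt2=\sqrt2\,b_t/\pi,$$
as required. Averaging over the workers gives $\hat g_t=(-h,(-1)^{t-1}b_t)$.

**The server.** Let $R_t$ be $\pi$ times the norm of the server's input. Prescribe the residual $(-p_t,(-1)^tW_t)$, where $W_t=\sqrt{R_t^2-p_t^2}$. We show by induction that $R_t\ge\sqrt2\,p_t$. This makes $W_t$ well defined and gives $W_t\ge R_t/\sqrt2$.

The input is $(-h,b_1)$ at $t=1$, and $\big(-p_{t-1},(-1)^{t-1}(W_{t-1}+b_t+b_{t-1})\big)$ afterwards. With $R_0=0$, the induction hypothesis gives $R_j\ge\pi(R_{j-1}+b_j/\sqrt2)$ for all $j\le t$. Unrolling this recursion and the one for $b_j$,
$$\sqrt2\,R_t\ge t\pi^tb_1+\frac L4\sum_{j=1}^{t-1}j\,\pi^{j+1}\theta_{t-j}.\tag{9}$$
If $p_t=0$ there is nothing to prove. Otherwise it suffices to show that the right side of (9) is at least $2h$. We use $\pi^{1/\delta}\ge1/4$.

If $t\le1/\delta$, the first term is at least $2h$. Suppose instead that $t>1/\delta$, and let $J=\lfloor1/(2\delta)\rfloor$. Since $\mu_t=\mu$, concavity gives $\mu_{t-j}\ge\mu/2$ for $j\le J$, and hence $\theta_{t-j}\ge\theta/3$. The second term of (9) is then at least
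$$\frac L4\cdot\frac14\cdot\frac\theta3\cdot\frac{J(J+1)}2\ge\frac{L\theta}{768\,\delta^2}=2h .$$

**A single fixed compressor.** For a small $\vartheta>0$, set the final coordinate of the time-$t$ residual to $\pm t\vartheta$ for the two kinds of workers, and to $(T+t)\vartheta$ for the server. The workers' values cancel in the average, and the losses do not depend on this coordinate.

The inputs at times $t\ge2$ now have distinct nonzero final coordinates. The three inputs at time $1$ have final coordinate zero and distinct $e$-components. All inputs were nonzero before this change, and $\pi<\sqrt\pi$. So for small $\vartheta$, every residual has norm at most $\sqrt\pi$ times that of its input.

Define $\mathcal C$ by the prescribed residuals on these $3T$ inputs, and as the identity elsewhere. It satisfies Assumption 1 and produces the prescribed run. $\blacksquare$

### D.3 Part (c): batch size for top-$k$

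Choose $k$ with $nT(0.4)^k\le1/2$, and let $d=k/\delta$. Call the first $2k$ coordinates *decoys*. Let $e$ be the unit vector with equal positive entries on the remaining coordinates, and let every $f_i$ be $h\langle e,x\rangle+\frac L2\langle e,x\rangle^2$. The entries of $he$ are at most $\gamma=h\sqrt{2\delta/k}$.

Give single samples independent $\mathcal N(0,100\tau\gamma^2)$ noise on each decoy. The total variance is $400\tau\delta h^2$, which is admissible when $\tau\le\sigma^2/(400\,\delta h^2)$.

Given the past, the decoy entries of a worker's input are independent Gaussians with standard deviation $10\gamma$. Whatever its mean, each lies in $[-\gamma,\gamma]$ with probability at most $1/10$. The probability that at least $k$ of them do so is at most $\binom{2k}k10^{-k}\le(0.4)^k$. So with probability at least $1/2$, every worker input up to time $T$ has at least $k$ decoy entries of modulus greater than $\gamma$.

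On this event, induction on $t$ shows that the workers transmit only decoys. Then $\hat g_t$, $\tilde g_t$ and $x_{t+1}$ are supported on the decoys, and $\nabla f(x_t)=he$ throughout. $\blacksquare$

### D.4 Part (d): iterations for rand-$k$

Let $\mathrm{prog}(x)$ be the largest index of a nonzero entry of $x$, with $\mathrm{prog}(0)=0$. We use the function of Carmon et al. (2020), in the form given by Arjevani et al. (2023, Lemma 2). For every $N\ge1$ there is a function $F:\mathbb R^N\to\mathbb R$ such that:

- $F(0)-\inf F\le12N$;
- $\nabla F$ is $152$-Lipschitz and $\|\nabla F\|_\infty\le23$;
- $\mathrm{prog}(\nabla F(x))\le\mathrm{prog}(x)+1$;
- $\|\nabla F(x)\|>1$ whenever $x_N=0$.

Huang et al. (2022) combined this function with random sparsification. The additional observation here is that Algorithm 1 discards every sampled entry that it does not send immediately.

Take $N=\lfloor L\Delta/(1824h^2)\rfloor$ and
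$$f_i(x)=\frac{152h^2}LF\Big(\frac{Lx}{152h}\Big)\quad\text{for all }i .$$
Add unused coordinates so that $k=\delta d$ is an integer. Assumption 2 holds, and $\zeta\le23h$.

Following Arjevani et al., a sample is the gradient with coordinate $\mathrm{prog}(x)+1$ multiplied by $\mathrm{Bernoulli}(p)/p$. Its variance is at most $529h^2(1-p)/p$, which equals $\sigma^2$ for $p=529h^2/(529h^2+\sigma^2)$.

Let $J_t$ be the largest index that has been nonzero in a worker's message up to time $t$. Let $J_t'$ be the corresponding index for the broadcasts. The update is coordinatewise, so $\mathrm{prog}(x_{t+1})\le J_t'\le J_t$. Each of the two indices increases by at most one per iteration.

For $J_t'$ to increase, the server must select the next coordinate. This has conditional probability at most $\delta$. For $J_t$ to increase, some worker must both draw a successful Bernoulli variable and select the next coordinate in the same iteration. This has conditional probability at most $n\tau p\delta$. By Markov's inequality,
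$$\mathbb P(J_T'\ge N)\le\frac{T\delta\min\{1,n\tau p\}}N .$$
Since $1/p\ge\sigma^2/(529h^2)$, the right side is at most $1/2$ under condition (d), for a small enough absolute constant $c'$. On the complementary event, coordinate $N$ of every iterate is zero, so $\|\nabla f(x_t)\|>h$ for all $t\le T$. $\blacksquare$
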